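# Constructive variants of S4 of finite height: a threshold for local tabularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbiani, Diéguez and Fernández-Duque obtained the finite model property for $\mathsf{CS4}$, $\mathsf{GS4}$ and $\mathsf{S4I}$ by bounding the height of the intuitionistic relation. For $\mathsf{S4}$ and for intuitionistic logic, a bound on height yields local tabularity, and with it the finite model property of every extension. We determine when this remains true for frames of intuitionistic height at most $n$ and modal height at most $m$, where height counts strict steps. If the intuitionistic relation is a partial order, local tabularity holds exactly when $\min(n,m)\le1$ for $\mathsf{IS4}$, $\mathsf{GS4}$ and $\mathsf{S4I}$, and exactly when $\min(n,m)\le2$ under all three confluence conditions. For $\mathsf{CS4}$, over preorders, it holds exactly when $m=0$. We then prove that $\mathsf{IS4}$, $\mathsf{GS4}$ and $\mathsf{S4I}$ have finitely axiomatizable extensions which are determined by models with $n=m=2$, yet are undecidable and lack the finite model property.

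## I. Introduction

Intuitionistic versions of $\mathsf{S4}$ are interpreted on frames with two transitive relations: $\preccurlyeq$ for implication and $\sqsubseteq$ for the modalities. The best known are $\mathsf{IS4}$ [20] and $\mathsf{CS4}$ [1]. Balbiani, Diéguez and Fernández-Duque [2] also considered $\mathsf{GS4}$, where $\preccurlyeq$ is locally linear, and $\mathsf{S4I}$, where the two relations of $\mathsf{IS4}$ exchange roles. They proved the finite model property (FMP) for $\mathsf{CS4}$, $\mathsf{GS4}$ and $\mathsf{S4I}$ by passing through *shallow* models, in which $\prec$-chains have bounded length.

In each of the two parent logics, shallowness has a much stronger consequence. By Segerberg's theorem [14], the logic of preorders of any fixed finite height is *locally tabular*: in finitely many variables there are only finitely many non-equivalent formulas. Hence all of its extensions have the FMP. The same holds for intuitionistic logic [6]. This suggests a question which, as far as we know, has not been considered: *if both relations are shallow, does every extension have the finite model property?*

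The closest earlier work concerns products and monadic logics. Shapirovsky and Sliusarev [16, Theorem 3.12] characterized the locally tabular products of modal logics. By their theorem, products of partial orders of bounded height with preorders of bounded height have a locally tabular logic, whatever the bounds. Bezhanishvili and Grigolia [4] studied local tabularity above intuitionistic $\mathsf{S5}$, which is our case of modal height $0$. Bezhanishvili and Meadors [5], [10] showed that finite height is not sufficient for classical monadic $\mathsf{S4}$, where both relations may have large clusters. For the logics considered here, Pacheco [11] found infinitely many non-equivalent modalities. His $\mathsf{CS4}$ model has both heights equal to $1$, but his model for $\mathsf{IS4}$ and $\mathsf{GS4}$ has infinite modal height.

In this paper we show that the answer depends on the values of the bounds. Write $\Lambda[n,m]$ for the logic of the $\Lambda$-frames with at most $n$ strict steps in any $\preccurlyeq$-chain and at most $m$ in any $\sqsubseteq$-chain. Theorems IV.5 and V.1 give the following classification, in which $\preccurlyeq$ is a preorder in the first row and a partial order in the other two.

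| $\Lambda$ | $\Lambda[n,m]$ is locally tabular iff |
|---|---|
| $\mathsf{CS4}$ | $m=0$ |
| $\mathsf{IS4}$, $\mathsf{GS4}$, $\mathsf{S4I}$, $\mathsf{S4I}+\mathbf{GD}$ | $\min(n,m)\le 1$ |
| $\mathsf{IS4}+\mathbf{CD}$, $\mathsf{GS4}+\mathbf{CD}$ | $\min(n,m)\le 2$ |

Immediately above the threshold, much more than local tabularity is lost. The extensions of $\mathsf{GS4}[2,2]$, and those of $\mathsf{S4I}[2,2]$, simulate *all* superintuitionistic logics (Theorem VII.4). Some of these extensions are therefore finitely axiomatizable and undecidable.

The idea behind the thresholds is that two shallow relations can together encode an arbitrary relation $R$. Split each point $x$ into $x_1\prec x_2$, and let $x_2\sqsubset y_1$ whenever $xRy$. The result is forward confluent and has both heights at most $1$. Each of the other two confluence conditions can then be enforced at the cost of one more level in each relation. Our positive results show that this cost cannot be avoided.

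*Layout.* Section II fixes the logics and their semantics. Section III gives a finiteness criterion, which is applied to forward confluent frames in Section IV. Section V treats $\mathsf{CS4}$. Section VI introduces two finitely axiomatizable logics of height two, over which Section VII carries out the simulation. We close with some open questions.

## II. Syntax and Semantics

Formulas are built from a countably infinite set of variables using $\bot,\wedge,\vee,\to,\Diamond,\Box$, with $\neg$ and $\leftrightarrow$ defined as usual. The *modal depth* of a formula is its maximal nesting of $\Diamond$ and $\Box$.

### A. Deductive Calculi

**Definition II.1.** The logic $\mathsf{CS4}$ is the closure of the intuitionistic tautologies and the following axioms under modus ponens, substitution and necessitation:

$$\begin{array}{lll}
\mathbf K_\Box:\ \Box(p\to p')\to(\Box p\to\Box p') & \mathbf T_\Box:\ \Box p\to p & \mathbf 4_\Box:\ \Box p\to\Box\Box p\\
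\mathbf K_\Diamond:\ \Box(p\to p')\to(\Diamond p\to\Diamond p') & \mathbf T_\Diamond:\ p\to\Diamond p & \mathbf 4_\Diamond:\ \Diamond\Diamond p\to\Diamond p.
\end{array}$$

An *extension* of a logic is a superset closed under the same rules. We use the further axioms

$$\begin{array}{ll}
\mathbf{DP}:\ \Diamond(p\vee p')\to\Diamond p\vee\Diamond p' & \mathbf N:\ \neg\Diamond\bot\\
\mathbf{FS}:\ (\Diamond p\to\Box p')\to\Box(p\to p') & \mathbf{CD}:\ \Box(p\vee p')\to\Box p\vee\Diamond p'\\
\mathbf{GD}:\ (p\to p')\vee(p'\to p)
\end{array}$$

and the extensions

$$\mathsf{IS4}=\mathsf{CS4}+\mathbf{DP}+\mathbf N+\mathbf{FS},\qquad \mathsf{S4I}=\mathsf{CS4}+\mathbf{DP}+\mathbf N+\mathbf{CD},\qquad \mathsf{GS4}=\mathsf{IS4}+\mathbf{GD}.$$

The logic $\mathsf{GS4}+\mathbf{CD}$ is crisp Gödel $\mathsf{S4}$ [3], [13]. A logic is *finitely axiomatizable* if it is obtained by adding finitely many axioms to $\mathsf{CS4}$. It is *locally tabular* if each finite set of variables yields finitely many formulas up to provable equivalence. Local tabularity is inherited by extensions.

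For an extension $\Lambda$ of $\mathsf{CS4}$, a *$\Lambda$-algebra* is a Heyting algebra with operations $\Diamond,\Box$ in which all theorems of $\Lambda$ take the value $1$. By the Lindenbaum construction, $\Lambda$ is complete for its algebras.

**Lemma II.2.** A formula $\Box\gamma\to\theta$ fails in some (finite) $\Lambda$-algebra if and only if some assignment in a (finite) $\Lambda$-algebra gives $\gamma=1$ and $\theta\ne1$.

*Proof.* From right to left, use $\Box1=1$. Conversely, fix an assignment with $\Box\gamma\not\le\theta$, and identify $a$ with $a'$ when $\Box\gamma\le a\leftrightarrow a'$. This is a congruence by $\mathbf 4_\Box$, $\mathbf K_\Box$ and $\mathbf K_\Diamond$. In the quotient $\theta\neq1$, while $\gamma=1$ by $\mathbf T_\Box$. ∎

### B. Semantics

**Definition II.3.** A *frame* is a triple $(W,\preccurlyeq,\sqsubseteq)$, where $\preccurlyeq$ is a partial order and $\sqsubseteq$ is a preorder. A *model* adds a valuation assigning a $\preccurlyeq$-upset to each variable. The propositional connectives are interpreted intuitionistically along $\preccurlyeq$, and

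- $w\models\Diamond\varphi$ if for every $u\succcurlyeq w$ there is $v\sqsupseteq u$ with $v\models\varphi$;
- $w\models\Box\varphi$ if $v\models\varphi$ whenever $w\preccurlyeq u\sqsubseteq v$.

Truth persists along $\preccurlyeq$. In [2], $\preccurlyeq$ is only required to be a preorder. We return to that generality for $\mathsf{CS4}$ in Section V. For $\mathsf{GS4}$ and $\mathsf{S4I}$, both the canonical and the shallow models of [2] are partially ordered.

**Definition II.4.** A frame is

1. *forward confluent* if $w\preccurlyeq w'$ and $w\sqsubseteq v$ imply that $w'\sqsubseteq v'$ for some $v'\succcurlyeq v$;
2. *backward confluent* if $w\sqsubseteq v\preccurlyeq v'$ implies that $w\preccurlyeq w'\sqsubseteq v'$ for some $w'$;
3. *downward confluent* if $w\preccurlyeq v\sqsubseteq v'$ implies that $w\sqsubseteq w'\preccurlyeq v'$ for some $w'$;
4. *locally linear* if the $\preccurlyeq$-successors of each world form a chain.

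The *$\mathsf{IS4}$-frames* satisfy 1 and 2, the *$\mathsf{S4I}$-frames* satisfy 1 and 3, and the *$(\mathsf{IS4}+\mathbf{CD})$-frames* satisfy 1, 2 and 3. Adding $\mathbf{GD}$ to any of these logics adds condition 4. We call the six resulting logics *forward confluent*. For each of them, $c(\Lambda)\in\{1,2\}$ is the number of conditions among 2 and 3 that it imposes.

Each of the six logics is sound for its frames. On a forward confluent frame, $w\models\Diamond\varphi$ iff some $v\sqsupseteq w$ satisfies $\varphi$ [2, Sections II and III].

We write $w\sqsubset v$ if $w\sqsubseteq v$ and $v\not\sqsubseteq w$. The *cluster* of $w$ is $C(w)=\{v:w\sqsubseteq v\sqsubseteq w\}$. The *height* $h(w)$ is the supremum of all $k$ for which there is a chain $w=w_0\prec\dots\prec w_k$.

**Definition II.5.** An *$(n,m)$-frame* is a frame with no chain $w_0\prec\dots\prec w_{n+1}$ and no chain $w_0\sqsubset\dots\sqsubset w_{m+1}$. The logic $\Lambda[n,m]$ is the set of formulas valid on all $\Lambda$-frames that are $(n,m)$-frames.

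Say that $v$ is *reachable* from $w$ if a finite, possibly empty, sequence of $\preccurlyeq$- and $\sqsubseteq$-steps leads from $w$ to $v$. Conditions 2 and 3 allow such steps to be sorted, which gives the following.

**Lemma II.6.** Let $v$ be reachable from $w$. In a backward confluent frame, $w\preccurlyeq u\sqsubseteq v$ for some $u$. In a downward confluent frame, $w\sqsubseteq u\preccurlyeq v$ for some $u$.

Let $\Lambda\in\{\mathsf{IS4},\mathsf{GS4},\mathsf{S4I}\}$. An extension $\Lambda'$ of $\Lambda$ is *Kripke complete* if each of its non-theorems fails on a $\Lambda$-frame validating $\Lambda'$. It has the *FMP* if these frames can be chosen finite. The next fact is standard.

**Proposition II.7.** Every locally tabular extension $\Lambda'$ of $\mathsf{IS4}$, $\mathsf{GS4}$ or $\mathsf{S4I}$ has the FMP.

*Proof.* Given $\varphi\notin\Lambda'$, carry out the canonical model construction of [2, Sections V and VI] for $\Lambda'$ in the variables of $\varphi$. Its worlds are the consistent prime theories, ordered by inclusion, and a formula is true at a theory iff it belongs to it. There are finitely many theories, so every upset is defined by a formula. Closure under substitution then shows that the frame validates $\Lambda'$. ∎

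## III. Profiles and Simple Paths

In this section we fix a finite set of variables and consider only formulas in those variables. In a shallow model, the propositional connectives alone make finitely many distinctions. Further distinctions arise when the modal behaviour of one world depends on that of another, and we show that it suffices to bound the chains of such dependencies. The criterion is in the spirit of Shehtman's bisimulation games [19] and of the path conditions in [15], [16].

**Definition III.1.** The *profile* of a world $w$ in a model is $\pi(w)=(E(w),A(w))$, where

$$E(w)=\{\varphi:\exists v\sqsupseteq w\ \ v\models\varphi\},\qquad A(w)=\{\varphi:\forall v\sqsupseteq w\ \ v\models\varphi\}.$$

We write $w\rightsquigarrow v$ if there is $z\sqsupseteq w$ such that $\pi(z)=\pi(w)$ and either $z\sqsubseteq v$ or $z\preccurlyeq v$. A *simple path* is a sequence $w_1\rightsquigarrow\dots\rightsquigarrow w_j$ of worlds with pairwise distinct profiles. Its *length* is $j$, and $j=0$ is allowed.

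Profiles are constant on clusters. Moreover,

$$w\models\Diamond\varphi\iff\forall u\succcurlyeq w\ \ \varphi\in E(u),\qquad w\models\Box\varphi\iff\forall u\succcurlyeq w\ \ \varphi\in A(u).\tag{1}$$

**Lemma III.2.** Suppose that all worlds of a model have height at most $n$ and all simple paths have length at most $N$. Then the worlds have finitely many profiles and finitely many theories $\{\varphi:w\models\varphi\}$.

*Proof.* Let $H=(w_1,\dots,w_j)$ be a simple path. Call $v$ *available for $H$* if $j=0$ or $w_j\rightsquigarrow v$. We will give each available $v$ a *name* $\nu_H(v)$. If every $u\succcurlyeq z$ is available for $H$, these names determine the *tree* of $z$, by recursion on height:

$$\tau_H(z)=\big(\{p:z\models p\},\ \nu_H(z),\ \{\tau_H(u):u\succ z\}\big).$$

Names are defined by downward induction on $j$. If $\pi(v)=\pi(w_i)$, let $\nu_H(v)$ be the number $i$. Otherwise $Hv$ is a simple path, so $j<N$, and we let $\nu_H(v)$ be the pair

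$$\Big(\{\tau_{Hv}(z):z\sqsupseteq v,\ \pi(z)=\pi(v)\},\ \ \{\nu_{Hv}(u):u\sqsupseteq v,\ \pi(u)\ne\pi(v)\}\Big).$$

All worlds whose names are used here are available for $Hv$, by the definition of $\rightsquigarrow$.

As in [2, Section VIII], finitely many labels give rise to finitely many trees of height at most $n$. Downward induction on $j$ thus shows that only finitely many names and trees occur, over all simple paths of length $j$.

Write $v\equiv_d v'$ if $\pi(v)$ and $\pi(v')$ agree on formulas of modal depth less than $d$. Write $H\equiv_dH'$ if the two paths have equal length and are related by $\equiv_d$ componentwise. We claim that, for all $d$ and all $H\equiv_dH'$:

- $(\mathrm a_d)$ if $\nu_H(v)=\nu_{H'}(v')$, then $v\equiv_dv'$;
- $(\mathrm b_d)$ if $\tau_H(z)=\tau_{H'}(z')$, then $z$ and $z'$ satisfy the same formulas of modal depth at most $d$.

First, $(\mathrm a_d)$ implies $(\mathrm b_d)$. Equality of trees is a bisimulation for $\preccurlyeq$ which preserves variables and names. So we may argue by induction on formulas, using (1) and $(\mathrm a_d)$ for the modalities.

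Since $(\mathrm a_0)$ is trivial, it remains to derive $(\mathrm a_{d+1})$ from $(\mathrm a_d)$ and $(\mathrm b_d)$. Let $H\equiv_{d+1}H'$ have length $j$, and suppose that $\nu_H(v)=\nu_{H'}(v')$. If this name is a number, the conclusion follows from $H\equiv_{d+1}H'$. Otherwise $(\mathrm a_d)$ gives $Hv\equiv_dH'v'$. Let $\varphi$ have modal depth at most $d$, and let $u\sqsupseteq v$. By symmetry, it suffices to find a $\sqsubseteq$-successor of $v'$ at which $\varphi$ has the same truth value as at $u$.

If $\pi(u)=\pi(v)$, the first component of the name provides $z'\sqsupseteq v'$ with $\tau_{Hv}(u)=\tau_{H'v'}(z')$, and we apply $(\mathrm b_d)$. If $\pi(u)\ne\pi(v)$, the second component provides $u'\sqsupseteq v'$ with $\nu_{Hv}(u)=\nu_{H'v'}(u')$, and there are two cases.

*The name of $u$ is a number $i$.* Then $i\le j$, because $\pi(u)\neq\pi(v)$. Hence $u\equiv_{d+1}u'$, and some $\sqsubseteq$-successor of $u'$ is as required.

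*The name of $u$ is a pair.* Then $Hvu\equiv_dH'v'u'$ by $(\mathrm a_d)$. The first component of this pair contains $\tau_{Hvu}(u)$, which therefore equals $\tau_{H'v'u'}(z')$ for some $z'\sqsupseteq u'$. Again $(\mathrm b_d)$ applies.

This proves the claim. Taking $H$ and $H'$ empty, we see that names determine profiles and trees determine theories. ∎

## IV. Local Tabularity for Forward Confluent Logics

Fix a forward confluent logic $\Lambda$ and let $c=c(\Lambda)$. In Lemmas IV.1–IV.3, $\mathcal M$ is a model in finitely many variables, based on a $\Lambda$-frame which is an $(n,m)$-frame. We say that backward or downward confluence is *imposed* if it belongs to the definition of $\Lambda$-frames.

Given a simple path $w_1,\dots,w_l$, we choose for each $i<l$ a witness $z_i$ of $w_i\rightsquigarrow w_{i+1}$, and we put $z_l=w_l$. Since the profiles are distinct, each step is either *modal*, with $z_i\sqsubset w_{i+1}$, or *intuitionistic*, with $z_i\prec w_{i+1}$.

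**Lemma IV.1.** If $n\le c$, the simple paths of $\mathcal M$ have bounded length.

*Proof.* Since $n\le c$, each intuitionistic step $z_i\prec w_{i+1}$ is of one of two kinds:

1. backward confluence is imposed and $w_{i+1}$ is $\preccurlyeq$-maximal;
2. downward confluence is imposed and $z_i$ is $\preccurlyeq$-minimal.

By Lemma II.6, the target of a step of the first kind is $\sqsubseteq$-below every world reachable from it. These targets have distinct profiles, so they form a $\sqsubset$-chain, and there are at most $m+1$ of them. Similarly, the source of a step of the second kind is $\sqsubseteq$-above every world from which it is reachable. So there are at most $m+1$ such sources. Finally, there are at most $m$ consecutive modal steps. ∎

The case $m\le c$ takes more work, because $\sqsubseteq$ has clusters. Call $w$ *initial* if backward confluence is imposed and there is no $u\sqsubset w$. Call $w$ *final* if downward confluence is imposed and there is no $u\sqsupset w$. If $m\le c$, then

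$$u\sqsubset v\quad\text{implies that $u$ is initial or $v$ is final.}\tag{2}$$

Let $h^-(w)$ and $h^+(w)$ be the least and the greatest height of a member of $C(w)$. If $v$ is reachable from $u$ and $C(u)\ne C(v)$, then

$$v\text{ initial}\ \Rightarrow\ h^-(v)<h^-(u),\qquad\quad u\text{ final}\ \Rightarrow\ h^+(v)<h^+(u).\tag{3}$$

Indeed, by Lemma II.6, in the first case each member of $C(u)$ is $\prec$-below a member of $C(v)$. In the second case each member of $C(v)$ is $\prec$-above a member of $C(u)$.

**Lemma IV.2.** Let $m\le c$, and suppose that the final worlds reachable from $w$ have at most $k$ profiles. Then the length of any simple path starting at $w$ is bounded in terms of $n$ and $k$.

*Proof.* Mark an index $i$ if $w_i$ or $z_i$ is initial or final. Final worlds account for at most $k$ marks and, by (3), initial worlds for at most $n+1$. It therefore suffices to bound the size of an interval $I$ of unmarked indices.

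For $i\in I$, (2) shows that every $u\sqsupseteq w_i$ is final or belongs to $C(w_i)$. Hence $z_i\in C(w_i)$, and $z_i\prec w_{i+1}$ if also $i+1\in I$.

Suppose that $[i,i+n+1]\subseteq I$ and $u_i\sqsupseteq w_i$. Forward confluence yields

$$u_i\preccurlyeq u_{i+1}\preccurlyeq\dots\preccurlyeq u_{i+n+1}\qquad\text{with }u_j\sqsupseteq w_j.\tag{4}$$

Some $u_j$ is final. Otherwise these worlds would lie in the distinct clusters $C(w_j)$, and (4) would have $n+1$ strict steps.

If downward confluence is not imposed, there are no final worlds, so $|I|\le n+1$. Assume then that it is imposed. In this case a chain (4) can also be built backwards from any given $u_{i+n+1}\sqsupseteq w_{i+n+1}$, and it again contains a final world. Moreover, $E(w_i)$ is non-decreasing on $I$ by forward confluence, and $A(w_i)$ is non-decreasing on $I$ by downward confluence.

For $i\in I$, define

$$\begin{aligned}P_i&=\{\pi(y):y\text{ is final and }y\sqsupseteq w_j\text{ for some }j\in I,\ j\le i\},\\ Q_i&=\{\pi(y):y\text{ is final and }y\sqsupseteq w_j\text{ for some }j\in I,\ j\ge i\}.\end{aligned}$$

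The sets $P_i$ grow and the sets $Q_i$ shrink, so the pair $(P_i,Q_i)$ changes at most $2k$ times. Suppose that $|I|>(2k+1)(2n+3)$. Then the pair has a constant value $(P,Q)$ on $2n+4$ consecutive indices. We claim that each of the two middle indices $i$ satisfies

$$E(w_i)=\bigcup\{E:(E,A)\in P\},\qquad A(w_i)=\bigcap\{A:(E,A)\in Q\}.$$

If $y\sqsupseteq w_j$ with $j\le i$ in $I$, then $E(y)\subseteq E(w_j)\subseteq E(w_i)$. Conversely, let $\varphi$ be true at $u_i\sqsupseteq w_i$. The chain (4) contains a final world satisfying $\varphi$, and its profile lies in $P_{i+n+1}=P$. This proves the first equality.

If $y\sqsupseteq w_j$ with $j\ge i$ in $I$, then $A(w_i)\subseteq A(w_j)\subseteq A(y)$. Conversely, let $\varphi$ be false at $u_i\sqsupseteq w_i$. The chain built backwards from $u_i$ contains a final world falsifying $\varphi$, and its profile lies in $Q_{i-n-1}=Q$. This proves the second equality.

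Two worlds of a simple path thus have the same profile, a contradiction. ∎

**Lemma IV.3.** If $m\le c$, the simple paths of $\mathcal M$ have bounded length.

*Proof.* Let $U_s$ consist of the worlds reachable from some final $y$ with $h^+(y)<s$. This set is closed under both relations, so restricting $\mathcal M$ to it changes neither truth nor profiles. We show by induction that $U_s$ has a finite number $k_s$ of profiles.

We have $U_0=\varnothing$. Let $w\in U_{s+1}$ be reachable from a final $y$ with $h^+(y)\le s$. By (3), every final world reachable from $w$ belongs to $C(y)$ or to $U_s$. These worlds have at most $k_s+1$ profiles. Lemma IV.2 therefore gives a uniform bound on the simple paths in $U_{s+1}$, and Lemma III.2 shows that $k_{s+1}$ is finite.

All final worlds belong to $U_{n+1}$. One more application of Lemma IV.2 completes the proof. ∎

Next we show that these bounds are optimal.

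**Lemma IV.4.** The logic $\Lambda[c+1,c+1]$ is not locally tabular.

*Proof.* Start with worlds $x_1\prec x_2$ for $x\in\mathbb N$, and put $(x+1)_2\sqsubseteq x_1$. Then make the following additions.

- If downward confluence is imposed, add worlds $x_0\prec x_1$, and put $w\sqsubseteq x_0$ for all $w$ and $x$.
- If backward confluence is imposed, add a world $t$, and put $w\preccurlyeq t\sqsubseteq w$ for all $w$.

Taking reflexive and transitive closures, we obtain a locally linear $(c+1,c+1)$-frame. When they are imposed, backward confluence is witnessed by $t$, and downward confluence by a world $x_0\preccurlyeq v'$. For forward confluence, let $w\prec w'$ and $w\sqsubseteq v\ne w$. Either $v$ has the form $x_0$, or $w$ has the form $x_2$ and $w'=t$. In both cases $w'\sqsubseteq v$.

Let $q$ be true only at $t$, if present. Let $e$ be false exactly at the worlds $x_0$. Let $p$ be true exactly at $0_1$, $0_2$ and $t$. Define

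$$\varphi_0=p,\qquad\varphi_{j+1}=e\wedge((\Diamond\varphi_j\to q)\to q).$$

We claim that $\varphi_j$ is true exactly at $t$ and at the worlds $x_1,x_2$ with $x\le j$. For the inductive step, applying $\Diamond$ adds only $(j+1)_2$. The two implications then add the worlds $x_i$ with $x\le j+1$, and $e$ removes those with $i=0$. Hence the $\varphi_j$ are pairwise non-equivalent. ∎

**Theorem IV.5.** Let $\Lambda$ be one of the six forward confluent logics, interpreted over frames in which $\preccurlyeq$ is a partial order. Then $\Lambda[n,m]$ is locally tabular if and only if $\min(n,m)\le c(\Lambda)$.

*Proof.* If $n,m>c$, then $\Lambda[n,m]\subseteq\Lambda[c+1,c+1]$, and Lemma IV.4 applies.

Otherwise, fix finitely many variables. For each pair of formulas not equivalent in $\Lambda[n,m]$, choose a model from the class that separates them. Let $\mathcal M$ be the disjoint union of these models, which belongs to the same class. By Lemmas IV.1, IV.3 and III.2, its worlds have finitely many theories. So formulas have finitely many truth sets in $\mathcal M$, and non-equivalent formulas have different ones. ∎

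## V. Local Tabularity for CS4

In this section only, we use the more general frames of [1], [2]. A *$\mathsf{CS4}$-frame* consists of two preorders satisfying backward confluence, together with a set of *fallible* worlds closed under both. The fallible worlds satisfy every variable, and they are exactly the worlds satisfying $\bot$. We read $w\prec v$ as $w\preccurlyeq v\not\preccurlyeq w$ and define $\mathsf{CS4}[n,m]$ accordingly.

**Theorem V.1.** The logic $\mathsf{CS4}[n,m]$ is locally tabular if and only if $m=0$.

*Proof.* Consider a model with $m=0$. Then $\sqsubseteq$ is symmetric, so backward and forward confluence coincide. By replacing $\bot$ with a fresh variable, true exactly at the fallible worlds, we may regard the model as having no fallible worlds.

Identify $\preccurlyeq$-equivalent worlds, and take the transitive closure of the image of $\sqsubseteq$ as the new modal relation. This is an equivalence relation. It is forward confluent, because both operations preserve forward confluence. We thus obtain an $\mathsf{IS4}$-frame which is an $(n,0)$-frame.

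In the original model, the truth sets of $\Diamond\varphi$ and $\Box\varphi$ are closed under $\sqsubseteq$ and under $\preccurlyeq$-equivalence. They are therefore unions of classes of the new modal relation, and induction on formulas shows that the quotient preserves truth. Local tabularity now follows from that of $\mathsf{IS4}[n,0]$, with one extra variable.

For the converse, it suffices to treat $\mathsf{CS4}[0,1]$. Take worlds $a_i,b_i,t_i$ for $i\in\mathbb Z$, none of them fallible. Let $\preccurlyeq$ relate worlds with the same index. Let $\sqsubseteq$ be the preorder generated by $b_i\sqsubseteq a_{i+1}\sqsubseteq b_i$ and $t_i\sqsubseteq w$, for all $i$ and $w$. This is a $(0,1)$-frame, and the $t_i$ witness backward confluence.

Upsets correspond to sets $S\subseteq\mathbb Z$, on which the propositional connectives act classically. For nonempty $S$,

$$\Diamond S=S\cup\{i:i-1\in S\text{ and }i+1\in S\}.$$

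Let $K$ be the set of even integers or the set of odd integers, and let $T\subseteq K$ be finite. Then $\neg K\wedge\neg\Diamond(K\wedge\neg T)$ is the set of neighbours of members of $T$. Two variables denoting $\{0\}$ and $2\mathbb Z$ thus define all of the sets $\{-j,-j+2,\dots,j\}$. ∎

## VI. Two Logics of Height Two

From now on $\Lambda\in\{\mathsf{GS4},\mathsf{S4I}\}$. We encode arbitrary preorders in $(2,2)$-frames, and we find finitely many axioms that hold on these frames and force both heights to be at most two. Simulating one logic in another by copying worlds and adding an auxiliary world goes back to Thomason [21]; see also [9], and [5] for a translation into bounded depth. Here every variable-free formula is equivalent to $\bot$ or $\neg\bot$, so we use variables to locate the copies.

**Definition VI.1.** Let $(X,R)$ be a nonempty preorder. The frame $\mathcal F_\Lambda(X)$ has worlds $x_1\prec x_2$ for $x\in X$, with $x_2\sqsubseteq y_1$ whenever $xRy$, and one further world:

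- for $\mathsf{GS4}$, a world $t$ with $w\preccurlyeq t\sqsubseteq w$ for all $w$;
- for $\mathsf{S4I}$, a world $b$ with $w\sqsubseteq b\preccurlyeq w$ for all $w$.

Both relations are reflexive, and there are no other related pairs.

As in Lemma IV.4, with $b$ in place of the worlds $x_0$, this is a $\Lambda$-frame and a $(2,2)$-frame. We record two immediate properties.

- **(P1)** $\Box\varphi$ is true at a world iff $\varphi$ is true at all worlds.
- **(P2)** If $u$ is not of the form $x_2$, then $u\sqsubseteq v$ implies $v\preccurlyeq u$.

Reserve two variables $q,r$ and define

$${\sim}\varphi=\varphi\to q,\qquad\blacksquare\varphi={\sim}\Diamond{\sim}\varphi,\qquad\gamma={\sim}\Diamond q\ \wedge\ {\sim}{\sim}\Diamond{\sim}r\ \wedge\ {\sim}{\sim}\Diamond{\sim}{\sim}r.$$

A world is *critical* if it is $\preccurlyeq$-maximal among those falsifying $q$. At a critical world, $\sim$ behaves as classical negation. In a shallow model, ${\sim}\varphi$ is true at $w$ iff no critical world above $w$ satisfies $\varphi$. In particular, a formula equivalent to one of the form ${\sim}\varphi$ is true everywhere iff it is true at all critical worlds.

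**Lemma VI.2.** Suppose that $\gamma$ is true everywhere in a model on $\mathcal F_\Lambda(X)$, and let $Y=\{x:x_2\not\models q\}$.

1. The critical worlds are exactly the $x_2$ with $x\in Y$.
2. If $x\in Y$ and $xRy$, then $y\in Y$.
3. For $x\in Y$, we have $x_2\models\blacksquare\varphi$ iff $y_2\models\varphi$ for all $y$ with $xRy$.

*Proof.* A critical world $u$ satisfies $\Diamond{\sim}r$ and $\Diamond{\sim}{\sim}r$. If it were not of the form $x_2$, then by (P2) it would satisfy ${\sim}r$ and ${\sim}{\sim}r$, and hence $q$. So all critical worlds have this form. Every world falsifying $q$ lies below a critical world. Hence $y_2$ is critical whenever $y_1$ or $y_2$ falsifies $q$, which gives the first item.

If $x\in Y$ and $xRy$, then $x_2\not\models\Diamond q$. So $y_1\not\models q$, and $y\in Y$.

For the third item, note that if $y\in Y$, then each of $y_1,y_2$ satisfies ${\sim}\varphi$ iff $y_2\not\models\varphi$. Now $x_2\models\blacksquare\varphi$ iff no $\sqsubseteq$-successor of $x_2$ satisfies ${\sim}\varphi$. These successors are the $y_1$ with $xRy$, the world $x_2$, and $b$ if present. If $x_2$ or $b$ satisfies ${\sim}\varphi$, then so does $x_1$. Since $xRx$, only the worlds $y_1$ need to be considered. ∎

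**Definition VI.3.** The logic $\Lambda^\flat$ extends $\Lambda$ by

$$\begin{array}{ll}
\mathbf{BD}:& p_2\vee(p_2\to p_1\vee(p_1\to p_0\vee\neg p_0))\\
\mathbf{U}:&\Box p\vee\Box\neg\Box p\\
\mathbf{Fl}:&\Diamond(p\wedge\Diamond p')\to p\vee\Diamond(p\wedge p')\\
\mathbf{Op}:&\Box\gamma\to(\blacksquare p\wedge\blacksquare p'\to\blacksquare\blacksquare(p\wedge p'))
\end{array}$$

and one of the following:

$$\begin{array}{lll}\mathbf{Top}:&\Box\neg p\vee\Box\neg\neg p&\text{if }\Lambda=\mathsf{GS4},\\ \mathbf{Bot}:&\Box(p\vee\Diamond p')\to\Box p\vee\Box p'&\text{if }\Lambda=\mathsf{S4I}.\end{array}$$

**Lemma VI.4.** Every frame $\mathcal F_\Lambda(X)$ validates $\Lambda^\flat$.

*Proof.* The axiom $\mathbf{BD}$ is the usual one excluding $\prec$-chains of four worlds [6]. The axiom $\mathbf U$ follows from (P1). So do $\mathbf{Top}$ and $\mathbf{Bot}$, by considering the truth values of the variables at $t$ and at $b$, respectively.

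For $\mathbf{Fl}$, let $w\sqsubseteq v$ and $v\models p\wedge\Diamond p'$. If $v\preccurlyeq w$, then $w\models p$. Otherwise $v$ has the form $y_1$, and (P2) gives $v\models p\wedge p'$.

For $\mathbf{Op}$, by (P1) we may assume that $\gamma$ is true everywhere. The consequent is equivalent to ${\sim}(\blacksquare p\wedge\blacksquare p'\wedge\Diamond{\sim}\blacksquare(p\wedge p'))$, so it suffices to check it at critical worlds. There it follows from Lemma VI.2 and the transitivity of $R$. ∎

**Proposition VI.5.** Let $\Lambda'$ extend $\Lambda^\flat$ and let $\varphi\notin\Lambda'$. Then $\varphi$ fails in a model in which all of $\Lambda'$ is true everywhere, and whose frame is both a $\Lambda$-frame and a $(2,2)$-frame. In particular, $\Lambda[2,2]\subseteq\Lambda'$.

*Proof.* By a *theory* we mean a superset of $\Lambda'$ closed under modus ponens. Choose a prime theory $\Gamma_0$ omitting $\varphi$, and let $b=\{\psi:\Box\psi\in\Gamma_0\}$. This is a theory contained in $\Gamma_0$. Let $W$ be the set of consistent prime theories containing $b$, ordered by inclusion. By the usual arguments, $\mathbf{BD}$ excludes chains of four elements, and $\mathbf{GD}$, if present, makes the order locally linear.

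If $\psi\in b$, then $\Box\psi\in b$ by $\mathbf 4_\Box$. If $\psi\notin b$, then $\neg\Box\psi\in b$ by $\mathbf U$. Thus, for every $\Gamma\in W$,

$$\Box\psi\in\Gamma\iff\psi\in b\iff\psi\text{ belongs to all members of }W.\tag{5}$$

Let $S(\Gamma)=\{\Delta\in W:\Diamond\psi\in\Gamma\text{ for all }\psi\in\Delta\}$. This set is downward closed in $W$, contains $\Gamma$ by $\mathbf T_\Diamond$, and grows with $\Gamma$. By $\mathbf 4_\Diamond$, $\Delta\in S(\Gamma)$ implies $S(\Delta)\subseteq S(\Gamma)$.

To control the modal height, we keep only part of this relation. Call $\Gamma$ *flat* if $\Diamond\psi\in\Gamma$ always implies $\psi\in\Gamma$. Write $\Gamma\lhd\Delta$ if $\Delta\in S(\Gamma)$, $\Delta$ is flat, and $\Gamma$ is not. There are no two consecutive $\lhd$-steps.

*Claim.* Let $\Psi$ be a singleton or a member of $W$, and suppose that $\Diamond\psi\in\Gamma$ for all $\psi\in\Psi$. Then $\Psi\subseteq\Gamma$, or $\Psi\subseteq\Delta$ for some $\Delta$ with $\Gamma\lhd\Delta$.

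To prove this, let $J=\{\chi:\Diamond\chi\notin\Gamma\}$. By $\mathbf N$ and $\mathbf{DP}$, this set contains $\bot$ and is closed under disjunction. By (5) and $\mathbf K_\Diamond$, it is disjoint from the theory generated by $b\cup\Psi$. Extend that theory to a maximal theory $\Delta$ disjoint from $J$. Then $\Delta$ is prime and consistent, so $\Delta\in S(\Gamma)$. If $\Delta\subseteq\Gamma$, we are done.

Otherwise, fix $\delta_0\in\Delta\setminus\Gamma$. Since $\Diamond\delta_0\in\Gamma$, the theory $\Gamma$ is not flat. Suppose that $\Diamond\chi\in\Delta$. For every $\delta\in\Delta$ we have $\Diamond(\delta_0\wedge\delta\wedge\Diamond\chi)\in\Gamma$ and $\delta_0\wedge\delta\notin\Gamma$. So $\mathbf{Fl}$ gives $\Diamond(\delta\wedge\chi)\in\Gamma$. The theory generated by $\Delta\cup\{\chi\}$ is therefore disjoint from $J$, and $\chi\in\Delta$ by maximality. Hence $\Delta$ is flat, and the claim is proved.

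We now define $\sqsubseteq$.

*Case $\Lambda=\mathsf{GS4}$.* Let $t$ be a maximal consistent theory containing $b$. If $\psi\in\Gamma\in W$, then $\neg\psi\notin b$. So $\neg\neg\psi\in b$ by $\mathbf{Top}$, and hence $\psi\in t$. Thus $t$ is the greatest element of $W$. Let $T=\{\Gamma:t\in S(\Gamma)\}$. Then $t\in T$, and $S(\Gamma)=W$ for all $\Gamma\in T$. Put

$$\Gamma\sqsubseteq\Delta\iff\Gamma=\Delta\ \text{ or }\ \Gamma\lhd\Delta\ \text{ or }\ \Gamma\in T.$$

If $\Gamma\notin T$ and $\Gamma\sqsubseteq\Delta$, then $\Delta\notin T$, because $S(\Delta)\subseteq S(\Gamma)$. It follows that $\sqsubseteq$ is transitive. A strict chain has at most one step out of the cluster $T$ and one further $\lhd$-step. Backward confluence is witnessed by $t$.

*Case $\Lambda=\mathsf{S4I}$.* By $\mathbf{Bot}$ and $\mathbf T_\Diamond$, the theory $b$ is prime and flat. It is thus the least element of $W$, and it belongs to every $S(\Gamma)$. Put

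$$\Gamma\sqsubseteq\Delta\iff\Gamma=\Delta\ \text{ or }\ \Gamma\lhd\Delta\ \text{ or }\ \Delta=b.$$

The only $\sqsubseteq$-successor of $b$ is $b$, so $\sqsubseteq$ is transitive. A strict chain has at most one $\lhd$-step and one further step to $b$. Downward confluence is witnessed by $b$.

In both cases, $\Gamma\sqsubseteq\Delta$ implies $\Delta\in S(\Gamma)$. If also $\Gamma\subseteq\Gamma'$, the claim applied to $\Gamma'$ and $\Psi=\Delta$ gives forward confluence. The claim for singletons shows that $\Diamond\psi\in\Gamma$ iff $\psi\in\Delta$ for some $\Delta\sqsupseteq\Gamma$. The world $t$ or $b$ ensures that $\Box$ is interpreted as in (P1), which matches (5). Under the canonical valuation, induction on $\psi$ therefore gives $\Gamma\models\psi$ iff $\psi\in\Gamma$, the propositional cases being standard. So $\Lambda'$ is true everywhere and $\varphi$ fails at $\Gamma_0$. ∎

## VII. Shallow Logics without the Finite Model Property

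A *superintuitionistic logic* is a set of modality-free formulas containing the intuitionistic tautologies and closed under modus ponens and substitution. We formulate these logics in the variables other than $q$ and $r$. Our translation combines the Gödel translation with a double negation translation relative to $q$.

**Definition VII.1.** For modality-free formulas, set

$$\begin{gathered}p^\circ=\blacksquare p,\qquad\bot^\circ=q,\qquad(\varphi\wedge\psi)^\circ=\varphi^\circ\wedge\psi^\circ,\\(\varphi\vee\psi)^\circ={\sim}{\sim}(\varphi^\circ\vee\psi^\circ),\qquad(\varphi\to\psi)^\circ=\blacksquare(\varphi^\circ\to\psi^\circ),\end{gathered}$$

and let $\varphi^\sigma=\Box\gamma\to\varphi^\circ$. For a superintuitionistic logic $L$, let $L^\sigma=\Lambda^\flat+\{\varphi^\sigma:\varphi\in L\}$.

Each $\varphi^\circ$ is intuitionistically equivalent to a formula of the form ${\sim}\theta$.

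**Lemma VII.2.** Let $\mathfrak A$ be a $\Lambda^\flat$-algebra, and fix values of $q,r$ for which $\gamma=1$. Then $\mathfrak H=\{\blacksquare a:a\in\mathfrak A\}$ is a Heyting algebra. A modality-free formula $\varphi$ is valid in $\mathfrak H$ iff $\varphi^\circ=1$ for all values in $\mathfrak A$ of the remaining variables.

*Proof.* The set $\mathfrak B=\{{\sim}a:a\in\mathfrak A\}$ is the Boolean algebra of regular elements of the Heyting algebra $[q,1]$. Its meet and implication are those of $\mathfrak A$, its join is ${\sim}{\sim}(a\vee a')$, and its bottom is $q$.

The operation $\blacksquare$ is monotone. We have $\blacksquare1={\sim}\Diamond q=1$, and $\blacksquare a\le{\sim}{\sim}a=a$ for $a\in\mathfrak B$ by $\mathbf T_\Diamond$. Together with $\mathbf{Op}$, these facts show that $\blacksquare$ preserves meets and is idempotent on $\mathfrak B$. It is thus an interior operator.

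The fixed points of an interior operator form a Heyting algebra, with the lattice operations of $\mathfrak B$ and implication $\blacksquare(a\to a')$ [12]. Since $\blacksquare a=\blacksquare{\sim}{\sim}a$ for all $a\in\mathfrak A$, these fixed points are exactly the elements of $\mathfrak H$. Finally, $\varphi^\circ$ computes the value of $\varphi$ in $\mathfrak H$ under the assignment $p\mapsto\blacksquare p$. ∎

**Lemma VII.3.** For every superintuitionistic logic $L$, we have $\varphi\in L$ if and only if $\varphi^\sigma\in L^\sigma$.

*Proof.* One direction holds by definition. Suppose that $\varphi\notin L$. Let $(P,\le,V_0)$ be the canonical model of $L$, and let $\mathcal U$ be its family of truth sets. Then $\varphi$ fails under $V_0$, whereas $L$ is true under every valuation with values in $\mathcal U$.

Let $X=P\times\{0,1\}$, with $(a,i)R(a',j)$ iff $a\le a'$. Let $\mathcal B$ be the Boolean algebra of subsets of $X$ generated by the sets $U\times\{i\}$ with $U\in\mathcal U$. Write $[R]Z$ for the set of points all of whose $R$-successors lie in $Z$. Then

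$$\text{for each }Z\in\mathcal B\text{ there is }U\in\mathcal U\text{ with }[R]Z=U\times\{0,1\}.\tag{6}$$

Indeed, $\{a:(a,0),(a,1)\in Z\}$ is a finite intersection of sets $(P\setminus U_k)\cup U'_k$ with $U_k,U_k'\in\mathcal U$. We take for $U$ the intersection of the Heyting implications $U_k\to U'_k$.

Call an upset $D$ of $\mathcal F_\Lambda(X)$ *admissible* if its two slices $\{x:x_1\in D\}$ and $\{x:x_2\in D\}$ belong to $\mathcal B$. Applying a connective to admissible upsets gives an upset whose slices are obtained from theirs by Boolean operations and $[R]$. The extra world contributes only conditions independent of $x$. So the admissible upsets form an algebra, which validates $\Lambda^\flat$ by Lemma VI.4.

We check that this algebra validates $\psi^\sigma$ for each $\psi\in L$. Take an admissible valuation. By (P1), we may assume that $\gamma$ is true everywhere. Using (6), define $V'(p)\in\mathcal U$ by

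$$V'(p)\times\{0,1\}=[R]\{x:x_2\models p\}.$$

With $Y$ as in Lemma VI.2, induction on $\chi$ gives

$$x_2\models\chi^\circ\iff(P,\le,V'),a\models\chi\qquad\text{for all }x=(a,i)\in Y.\tag{7}$$

The cases of variables and implications use items 2 and 3 of that lemma. For implications, we also use that $\chi^\circ\to\theta^\circ$ is evaluated classically at critical worlds, since $q$ implies $\theta^\circ$. By (7), $\psi^\circ$ holds at all critical worlds, and hence everywhere. Our algebra is thus an $L^\sigma$-algebra.

It remains to refute $\varphi^\sigma$. Let $V(q)=\{t\}$ for $\mathsf{GS4}$ and $V(q)=\varnothing$ for $\mathsf{S4I}$, and put

$$\begin{aligned}V(r)&=V(q)\cup\{x_1,x_2:x\in P\times\{0\}\},\\V(p)&=V(q)\cup\{x_1,x_2:x\in V_0(p)\times\{0,1\}\}.\end{aligned}$$

This valuation is admissible, $\Diamond q\to q$ is true everywhere, and the critical worlds are all the $x_2$. Each $(a,i)_2$ has the $\sqsubseteq$-successors $(a,1)_1$, which satisfies ${\sim}r$, and $(a,0)_1$, which satisfies ${\sim}{\sim}r$. So $\gamma$ is true everywhere. Here $Y=X$ and $V'=V_0$, and (7) shows that $\varphi^\circ$ fails at some world. ∎

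**Theorem VII.4.** Let $\Lambda\in\{\mathsf{GS4},\mathsf{S4I}\}$. The map $L\mapsto L^\sigma$ is an order embedding of the superintuitionistic logics into the extensions of $\Lambda[2,2]$, and each $L^\sigma$ is determined by models on $(2,2)$-frames. Moreover:

1. If $L$ is finitely axiomatizable, so is $L^\sigma$.
2. If $L^\sigma$ is decidable, so is $L$.
3. If $L^\sigma$ has the FMP, so does $L$.
4. If $\Lambda=\mathsf{GS4}$ and $L^\sigma$ is Kripke complete, so is $L$.

*Proof.* The first sentence and item 2 follow from Proposition VI.5 and Lemma VII.3.

For item 1, let $\Gamma$ be a finite set of axioms for $L$, and let $\Lambda'=\Lambda^\flat+\{\psi^\sigma:\psi\in\Gamma\}$. Consider any $\Lambda'$-algebra with values of $q,r$ for which $\gamma=1$. By Lemma VII.2, the associated algebra $\mathfrak H$ validates $\Gamma$, and hence $L$. So $\varphi^\circ=1$ for every $\varphi\in L$. Lemma II.2 gives $\varphi^\sigma\in\Lambda'$, and therefore $\Lambda'=L^\sigma$.

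For item 3, let $\varphi\notin L$. Then $\varphi^\sigma$ fails in a finite $L^\sigma$-algebra. By Lemma II.2, we may assume that $\gamma=1$ and $\varphi^\circ\ne1$. The finite Heyting algebra $\mathfrak H$ then validates $L$ and refutes $\varphi$.

For item 4, let $\varphi\notin L$. Take a $\mathsf{GS4}$-frame validating $L^\sigma$, a valuation, and a world satisfying $\Box\gamma$ but not $\varphi^\circ$. After restricting to the worlds reachable from it, we may assume that $\gamma$ is true everywhere. The frame is shallow by $\mathbf{BD}$. Let $M$ be its set of critical worlds. By local linearity, each $v$ falsifying $q$ lies below exactly one $\hat v\in M$.

Apply Lemma VII.2 to the algebra of all upsets. The elements of $\mathfrak B$ are exactly the sets $V(q)\cup\{v\notin V(q):\hat v\in Z\}$ with $Z\subseteq M$. So we may identify $\mathfrak B$ with the powerset of $M$. For $u\in M$, every $v\sqsupseteq u$ falsifies $q$, and

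$$u\in\blacksquare Z\iff\hat v\in Z\text{ for all }v\sqsupseteq u.$$

Thus $\blacksquare$ is the box operator of a binary relation on $M$. This relation is a preorder, because $\blacksquare$ is an interior operator. Its algebra of upsets is $\mathfrak H$, so it is a Kripke frame validating $L$ and refuting $\varphi$. ∎

We use three known facts about superintuitionistic logics. There are continuum many of them [8], one of them is Kripke incomplete [17], and one of them is finitely axiomatizable and undecidable [18]; see also [6]. We also use Harrop's argument [7]: a finitely axiomatizable logic with the FMP is decidable, since both proofs and finite countermodels can be enumerated.

**Corollary VII.5.** Each of $\mathsf{IS4}[2,2]$, $\mathsf{GS4}[2,2]$ and $\mathsf{S4I}[2,2]$ has continuum many extensions. Each has a finitely axiomatizable extension which is determined by models on $(2,2)$-frames, is undecidable, and lacks the FMP. The logic $\mathsf{GS4}[2,2]$ also has a Kripke incomplete extension.

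*Proof.* Apply Theorem VII.4 to the logics just listed, noting that $\mathsf{IS4}[2,2]\subseteq\mathsf{GS4}[2,2]$. ∎

We can now answer the question of the introduction.

**Theorem VII.6.** Let $\Lambda\in\{\mathsf{IS4},\mathsf{GS4},\mathsf{S4I}\}$, interpreted over frames in which $\preccurlyeq$ is a partial order, and let $n,m\in\mathbb N$. The following are equivalent:

1. $\min(n,m)\le1$;
2. $\Lambda[n,m]$ is locally tabular;
3. every extension of $\Lambda[n,m]$ has the finite model property;
4. every finitely axiomatizable extension of $\Lambda[n,m]$ is decidable.

*Proof.* Theorem IV.5 gives $1\Rightarrow2$, Proposition II.7 gives $2\Rightarrow3$, and Harrop's argument gives $3\Rightarrow4$. If item 1 fails, then $\Lambda[n,m]\subseteq\Lambda[2,2]$, so item 4 fails by Corollary VII.5. ∎

## VIII. Concluding Remarks

We have located the point at which Segerberg's theorem stops holding for these variants of $\mathsf{S4}$. Over forward confluent frames, imposing both backward and downward confluence, rather than just one of them, raises the threshold by exactly one level. No combination of the conditions recovers the behaviour of product frames, where all finite bounds suffice. The passage from shallow to finite models in [2] also does not extend to arbitrary axiomatic extensions, even when both relations are shallow.

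Some questions remain. The positive half of Theorem IV.5 is proved for partially ordered $\preccurlyeq$. Collapsing $\preccurlyeq$-clusters need not preserve modal height, so the version for preorders calls for a further argument; the negative results apply to it unchanged. For $\mathsf{S4I}+\mathbf{GD}$, $\mathsf{IS4}+\mathbf{CD}$ and $\mathsf{GS4}+\mathbf{CD}$, we have determined the threshold but have not proved an analogue of Theorem VII.4. Finally, we do not know whether local tabularity is a decidable property of the finitely axiomatizable extensions of $\mathsf{GS4}[2,2]$ or $\mathsf{S4I}[2,2]$.
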